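# Local Models Trained in Isolation Can Be Aligned: Sharp Bounds for Federated Feature Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated feature fusion, data owners train local models in isolation, and a server aligns and combines their frozen representations. This can match joint training in practice, although in the worst case it fails completely. We show that the failure is unstable. Take any task, with arbitrary dependence among the owners, and perturb the linear effect of each relevant feature by a random amount of size $\sigma$. An owner whose feature class has complexity $p$ can then learn, alone, a representation of width $O(p/(\varepsilon\sigma)^2)$ from which a linear alignment recovers every relevant feature with error $\varepsilon$. This width is optimal, and arbitrary encoders and fusion rules save at most a logarithmic factor in bits. Without the perturbation, the required width can be exponential in $p$. For every class of binary features, the required width equals the VC dimension up to a factor depending only on $\varepsilon$ and $\sigma$. When the perturbation is a random effect on a code of high entropy, we also determine the exact factor by which isolation lengthens the messages.

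## 1 Introduction

Vertical federated learning builds a predictor from features that several owners hold about the same examples. The standard approach trains all local encoders together with a global head, which requires many rounds of coordination. Ma, Hoang and Chen (2023) asked whether local training can be separated from global prediction. In their federated feature fusion (F³) framework, each owner trains on its own features and the labels, freezes its model, and uploads representations once. The server learns one alignment matrix per owner and a graph-based head. In their experiments this was about as accurate as joint fine-tuning.

However, F³ has no accuracy guarantee, and no useful worst-case guarantee exists. If the label is the product of two independent random signs held by different owners, each owner sees pure noise and cannot tell what to keep. This leaves the following question.

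**For which tasks, and at what cost in representation size, does training in isolation lose nothing against joint training?**

**Main Contribution.** We answer this question in the sense of smoothed analysis: isolation succeeds on a slight random perturbation of every task. There are two challenges.

**C1. Predicting the label does not require keeping the features.** The best local prediction is a single number, while the server may need many local features that interact with those of other owners.

**C2. Dependence among owners plants decoys.** An owner's data also predict what the others contribute to the label. This adds an arbitrary function to the local regression problem, which can imitate or drown the owner's own signal.

To address **C1**, we represent an input by the *sensitivity* of a local fit to its training labels. To address **C2**, we average over the perturbation, which removes any need for independence or incoherence assumptions. The results are as follows.

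**1.** Width $O(p/(\varepsilon\sigma)^2)$ and a linear alignment suffice for every input distribution. The server then competes with the model that is given the relevant features (Theorem 1, Corollary 1).

**2.** This width is optimal in all three parameters, and the VC dimension characterizes it for every binary class (Theorem 2).

**3.** Under a richer perturbation, isolation lengthens messages by exactly the factor $1+w$, asymptotically. Here $w$ is the energy of the decoys relative to that of the perturbation (Theorems 3 and 4).

## 2 Problem Formulation

**Owners and Features.** A datum $x=(x^1,\dots,x^n)$ has a real label $y$. Owner $i$ sees $(x^i,y)$ and knows a countable class $\Phi_i$ of functions of $x^i$. Each $\phi\in\Phi_i$ satisfies $\mathbb E\phi^2\le1$ and $|\phi|\le M$, where $M\ge1$.

The class has *complexity* $p\ge1$ if, for every finitely supported probability measure $Q$ and every $t\in(0,1]$, it is covered by $(e/t)^p$ balls of radius $t$ in $L^2(Q)$. Any class of at most $e^p$ functions qualifies, such as the units of a network with finite-precision weights. A $\pm1$-valued class of VC dimension $d\ge1$ has $p=O(d)$ (Haussler, 1995).

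The *relevant features* $\phi_{i1},\dots,\phi_{ik}\in\Phi_i$ are unknown to everyone. They are the features that a jointly trained model would pass to its head. We write $\boldsymbol\phi(x)\in\mathbb R^{nk}$ for all of them.

**Definition 1.** In a *$\sigma$-perturbed task*, independent coefficients $\xi_{ij}$ are drawn once, uniformly from $[-\sigma,\sigma]$, and
$$\mathbb E[y\mid x]=f_\xi(x)=f_0(x)+\sum_{i,j}\xi_{ij}\,\phi_{ij}(x^i). \tag{1}$$
The law of $x$, the function $f_0$ and the relevant features are arbitrary but do not depend on $\xi$. The label noise is arbitrary, subject to $\mathbb Ey^2\le1$ for every $\xi$. Everything except $\xi$ is called the *base task*.

If $f_0=g_0\circ\boldsymbol\phi$, then (1) only perturbs the weights of a skip connection in the head.

**Training in Isolation.** An *isolated learner* maps $m$ independent samples of $(x^i,y)$ to an encoder $h^i$. It receives no messages. An encoder has *width* $D$ if it takes values in $\mathbb R^D$. Its *alignment error* for a feature $\phi$ is
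$$\mathcal A(h,\phi)=\min_{P\in\mathbb R^{1\times D}}\mathbb E_x\big(\phi(x^i)-Ph(x^i)\big)^2 .$$
The *excess risk* of a predictor $f$ is $\mathcal E(f)=\mathbb E_x(f(x)-\mathbb E[y\mid x])^2$. The symbols $c,C,C_0$ denote positive absolute constants, and $\log$ is to base 2.

## 3 Training Local Models in Isolation

**Local Models.** Fix an owner and drop its index. Give $\mathbb R^m$ the inner product $\langle u,v\rangle=\frac1m\sum_l u_lv_l$, and let a function act in it through its values on the sample. A standard Gaussian vector of this space has independent $N(0,m)$ coordinates. With $C_0$ from (3) in Appendix A, set
$$\Lambda=\frac{45}{\varepsilon\sigma},\qquad \tau=\frac1{C_0\Lambda\sqrt p},\qquad D=\lceil2C_0^2\,p\Lambda^2\rceil,\qquad B=m(m+1).$$
A local model is a finite sum $\sum_\phi c_\phi\phi$ over $\Phi$ with $\sum_\phi|c_\phi|\le\Lambda$.

> **Algorithm 1 (local training).**
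> 1. For $t=1,\dots,B$, draw a standard Gaussian vector $Z_t$. Fit a local model $f_t$ that minimizes $\|y+\tau Z_t-f\|^2$ to within $1/m$.
> 2. For $v\in\mathbb R^m$, define the function $\widehat Jv=\frac1{B\tau}\sum_t\langle Z_t,v\rangle f_t$. Restricted to the sample, $\widehat J$ is an $m\times m$ matrix.
> 3. Let $v_1,\dots,v_D$ be orthonormal eigenvectors for the $D$ largest eigenvalues of $(\widehat J+\widehat J^\top)/2$.
> 4. Freeze the encoder $h=(\widehat Jv_1,\dots,\widehat Jv_D)$.

The encoder is thus a linear compression of an ensemble trained on noisy labels. The Frank–Wolfe method computes each fit with polynomially many calls to an oracle that maximizes absolute correlation over $\Phi$.

**Global Model.** As in F³, the server learns alignment matrices $P_i\in\mathbb R^{k\times D}$ and a head $g$, for example a graph network. It minimizes the squared loss of
$$\widehat f(x)=g\big(P_1h^1(x^1),\dots,P_nh^n(x^n)\big) \tag{2}$$
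on $m'$ held-out examples, with the aligned features clipped to $[-M,M]$.

## 4 Aligning Representations

**A. Isolation Suffices.**

**Theorem 1.** *Let $\varepsilon,\sigma\in(0,1]$ and $m\ge CM^4p^3\sigma^{-8}\varepsilon^{-10}$. Algorithm 1 has width $D=O(p/(\varepsilon\sigma)^2)$, and for every base task and all $i,j$,*
$$\mathbb E\,\mathcal A(h^i,\phi_{ij})\le\varepsilon .$$
*The expectation is over $\xi$, the sample and the algorithm.*

The width has no further dependence on the number of owners, the input dimension, $k$ or $M$.

The idea of the proof is short. The residual of a regularized fit is almost uncorrelated with $\phi_{ij}$, whatever the value of $\xi_{ij}$. Hence the fit must follow when $\xi_{ij}$ moves. So, for most $\xi_{ij}$, the feature $\phi_{ij}$ is almost a fixed vector of the fit's Jacobian. Label noise makes the trace of this Jacobian $O(p\Lambda^2)$, which leaves room for only that many such directions.

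**Corollary 1.** *Suppose also that $|y|\le1$, and let the head range over a finite class $\mathcal G$ of $\lambda$-Lipschitz maps $\mathbb R^{nk}\to[-1,1]$. Then*
$$\mathbb E\,\mathcal E(\widehat f)\le2\,\mathbb E\min_{g\in\mathcal G}\mathcal E(g\circ\boldsymbol\phi)+2\lambda^2nk\,\varepsilon+C\sqrt{\frac{\ln|\mathcal G|+nkD\ln(2+\lambda Mnkm')}{m'}} .$$

In particular, if some head is nearly Bayes optimal on the relevant features, then so is one-shot fusion, once $\varepsilon$ is small and $m'$ is large.

**B. The Width Cannot Be Reduced.** In our lower bounds the learner may be randomized and may know the exact law of $(x^1,y)$. A *fusion rule* is any function of owner 1's message and the other owners' raw data. It may depend on the whole task.

**Theorem 2.** *Let $0<\sigma\le1/4$ and $D\ge1$.*

*(a) Let $\Phi_1$ be any $\pm1$-valued class that shatters $d$ points. Every isolated learner of width $D$ has expected alignment error at least $\frac12-D/d$ on some base task.*

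*(b) Let $0<\varepsilon\le10^{-4}$, $p\ge7\ln\frac1{\varepsilon\sigma}$ and $D\le cp/(\varepsilon\sigma)^2$. There is a class of complexity $p$, with $M\le\sqrt p$, for which every isolated learner of width $D$ has expected alignment error at least $\varepsilon$ on some base task. Moreover, for every isolated learner with $D$-bit messages, there is a base task on which every fusion rule has expected excess risk at least $\varepsilon$. On these tasks, joint training attains zero risk with width one.*

*(c) Without perturbation, there is a class of complexity $p$ for which both quantities in (b) are at least $1-2D/\lfloor e^p\rfloor$.*

**Discussion.** For every binary class of VC dimension $d$ and every $\varepsilon\le1/4$, the smallest width that works on all base tasks lies between $d/4$ and $Cd/(\varepsilon\sigma)^2$. Bounded width is therefore possible exactly for the learnable classes.

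Algorithm 1 can be quantized to $O(D\log(MD))$ bits at a constant-factor loss in $\varepsilon$ (Appendix A.4). By part (b), nonlinear alignments, richer heads and learned graphs can save at most this logarithmic factor in the worst case.

## 5 Shortening the Messages

A width proportional to $p$ can exceed the dimension of the raw data. It is needed because Definition 1 contains only one random number per feature. Messages become much shorter when the task also has a generic nonlinear part.

**Definition 2.** Let an owner's class $\Phi$ consist of at most $e^p$ maps into $[q]$, where $q=2^b$. Let $z=\phi^*(x^i)$, with $\phi^*\in\Phi$, be the relevant code, and suppose $\max_c\Pr(z=c)\le1/r$. In a *random-effect task*, $|y|\le1$ and
$$\mathbb E[y\mid x]=f_0(x)+\sigma s(z),$$
where $s\in\{\pm1\}^q$ is uniform and independent of the base task. The owner's *echo* is
$$W=\mathbb E\operatorname{Var}\big(\mathbb E[y\mid x^i]\ \big|\ z\big).$$

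The echo measures what the owner can predict about the label beyond its own code. It does not depend on $s$, and it is at most 1. The function $f_0$ may contain the random effects of the other owners. Joint training would transmit the $b$ bits of $z$.

**Theorem 3.** *Let $w\ge0$, $\sigma\in(0,1]$, $\varepsilon,\delta\in(0,\frac12]$ and $T=\lceil2(1+w)/\varepsilon\rceil$. Suppose*
$$r\ge C\,\frac{(1+w)p+\ln(1/\delta)}{\varepsilon^5},\qquad m\ge C\,\frac{(1+w)\,q\ln(m/\delta)}{\sigma^2\varepsilon^5}.$$
*There is an isolated learner whose representation $h$ concatenates the one-hot codes of at most $T$ members of $\Phi$, with the following guarantee. If $W\le w\sigma^2$, then with probability at least $1-\delta$:*

*(a) some matrix $P$ satisfies $\Pr(\arg\max Ph=z)\ge1-3\varepsilon$;*

*(b) the learner's prefix code for $h$ has expected length at most $(1+\varepsilon)(1+w)\big(b+C\log(Tb)\big)$.*

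*If $w=0$, then $h$ is a single code. If moreover $z$ is uniform, $P$ can be taken to be a permutation matrix, with $6\varepsilon$ in place of $3\varepsilon$.*

**Theorem 4.** *Let $w\ge0$ be an integer and $\sigma\le1/(2w+2)$. There is a class of $w+1$ uniform $b$-bit codes with the following property. For every isolated learner with prefix-coded messages, there is a base task with $W\le w\sigma^2$ on which every fusion rule satisfies*
$$\mathbb E[\text{length}]\ge(1+w)\Big[\big(1-4\,\mathbb E\,\mathcal E\big)\,b-\log(2w+2)\Big].$$

**Discussion.** Letting $b\to\infty$ and then $\varepsilon\to0$, the price of isolation is exactly $1+w$. It is 1 when $x^i$ is independent of $y$ given $z$, even if the codes of different owners are strongly dependent. In that case a permutation aligns uniform codes, which parallels the hard alignment of Ma, Hoang and Chen.

## 6 Related Work

One-shot vertical learning has been developed mainly empirically (Wu, Li and He, 2022; Ma, Hoang and Chen, 2023; Irureta et al., 2026). Collina et al. (2025) obtain guarantees on split features by exchanging predictions over many rounds. Chen, Luo and Zhang (2017) prove round lower bounds for a restricted family of optimization methods.

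The theory of representation transfer typically assumes diverse source tasks (Tripuraneni, Jordan and Jin, 2020). Xu and Tewari (2021) and Zhao, Chen and Du (2023) obtain diversity from a single task with many classes. Collins et al. (2024) show that a single binary task can be insufficient, and Theorem 2(c) is a folklore example of this kind. Tahir, Ganguli and Rotskoff (2024) show that training a deep linear network on one task collapses its features to rank one. Theorem 1 uses one scalar task and does not assume that the local model is well specified. We know of no earlier distribution-free guarantee of this kind.

Smoothed analysis is due to Spielman and Teng (2004). The closest learning results show that perturbing the *inputs* exposes the relevant variables. They cover product distributions (Kalai, Samorodnitsky and Teng, 2009), Markov random fields (Chandrasekaran and Klivans, 2025), and shifted Gaussian or Boolean inputs (Cornacchia, Mikulincer and Mossel, 2025). They give efficient algorithms for specific classes, whereas we perturb the head and allow every distribution and every class of finite complexity. Geanakoplos and Polemarchakis (1982) observed that exact posteriors generically reveal finite private information.

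Our tools also have precedents. Randomizing labels to build an ensemble is due to Breiman (2000), and Zhang and Bottou (2023) found that concatenating training runs gives richer features. The trace of a fit's Jacobian is its number of degrees of freedom (Stein, 1981; Ye, 1998). Averaging a derivative over a coupling constant is a standard device in statistical physics (Ghirlanda and Guerra, 1998). Theorem 3 uses an energy increment in the style of Frieze and Kannan (1999).

## 7 Conclusion

After a small perturbation of any task, local training can be separated from global prediction, and a linear alignment suffices to join them. We have determined the width this requires and, for random effects on codes, the exact message overhead. The results concern squared loss and perturbations of the conditional mean. They apply to the learners described here, rather than to every pre-trained model. The sample bound in Theorem 1 is not optimized, and the learner of Theorem 3 uses exhaustive search.

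## References

- L. Breiman. Randomizing outputs to increase prediction accuracy. *Machine Learning*, 2000.
- G. Chandrasekaran, A. Klivans. Learning juntas under Markov random fields. 2025.
- Z. Chen, L. Luo, Z. Zhang. Communication lower bounds for distributed convex optimization: partition data on features. 2017. arXiv:1612.00599.
- N. Collina et al. Collaborative prediction: tractable information aggregation via agreement. 2025. arXiv:2504.06075.
- L. Collins et al. Provable multi-task representation learning by two-layer ReLU neural networks. 2024. arXiv:2307.06887.
- E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. 2025. arXiv:2502.06443.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- J. Geanakoplos, H. Polemarchakis. We can't disagree forever. *J. Economic Theory*, 1982.
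- S. Ghirlanda, F. Guerra. General properties of overlap probability distributions in disordered spin systems. *J. Phys. A*, 1998.
- D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- J. Irureta et al. Mixture of predefined experts: maximizing data usage on vertical federated learning. 2026. arXiv:2602.12708.
- A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.
- T. Ma, T. N. Hoang, J. Chen. Federated learning of models pre-trained on different features with consensus graphs. *UAI*, 2023.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *JACM*, 2004.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.
- J. Tahir, S. Ganguli, G. Rotskoff. Features are fate. 2024. arXiv:2410.08194.
- M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.
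- N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Z. Wu, Q. Li, B. He. Practical vertical federated learning with unsupervised representation learning. 2022. arXiv:2208.10278.
- Z. Xu, A. Tewari. Representation learning beyond linear prediction functions. 2021. arXiv:2105.14989.
- J. Ye. On measuring and correcting the effects of data mining and model selection. *JASA*, 1998.
- J. Zhang, L. Bottou. Learning useful representations for shifting tasks and distributions. *ICML*, 2023.
- Y. Zhao, J. Chen, S. Du. Blessing of class diversity in pre-training. 2023. arXiv:2209.03447.

## A Proofs of Theorem 1 and Corollary 1

Fix an owner, a relevant feature $\phi$ and its coefficient $\xi$. Condition on all other coefficients. The local regression function is $F_\xi=F_0+\xi\phi$, where $F_0$ does not depend on $\xi$, and $\mathbb EF_\xi^2\le1$. The sample inputs are independent of $\xi$. Put
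$$\nu=y-F_\xi\in\mathbb R^m,\qquad\|u\|_*=\sup_{\psi\in\Phi}|\langle\psi,u\rangle|,\qquad\kappa=\sup_{\psi,\psi'\in\Phi}|\langle\psi,\psi'\rangle-\mathbb E\psi\psi'| .$$
Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives
$$\mathbb E_Z\|Z\|_*\le C_0\sqrt p\ \text{ if }\kappa\le1,\qquad\mathbb E\kappa\le CM^2\sqrt{p/m},\qquad\mathbb E\|\nu\|_*\le CM\sqrt{p/m}. \tag{3}$$

For the first bound, $\kappa\le1$ implies $\|\psi\|^2\le2$ on $\Phi$. For the second, symmetrize: the products $\psi\psi'$ are bounded by $M^2$ and have $2Mt$-covers of size $(e/t)^{2p}$. For the third, symmetrize and condition on the sample. The resulting process is sub-Gaussian for $\|\nu\|/\sqrt m$ times the $L^2(Q)$ metric, where $Q$ weights point $l$ proportionally to $\nu_l^2$. Finally, $\mathbb E\|\nu\|^2\le1$.

We now work on the event $\kappa\le1$, which depends only on the inputs. Write $\mathbb E'$ for expectation restricted to this event.

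### A.1 The Jacobian of a Smoothed Fit

Let $K\subset\mathbb R^m$ be the closure of the set of local models, and let $\Pi_K$ be the projection onto this compact convex set. Put $S(u)=\mathbb E_Z\Pi_K(u+\tau Z)$, and let $J(u)$ be the derivative of $S$.

**Lemma 1.** *For every $u\in\mathbb R^m$:*

*(a) $J(u)v=\tau^{-1}\mathbb E_Z[\langle Z,v\rangle\Pi_K(u+\tau Z)]$, and $J(u)$ is symmetric with $0\preceq J(u)\preceq I$;*

*(b) $\operatorname{tr}J(u)\le D/2$;*

*(c) $\|u-S(u)\|_*\le(1+\|u\|^2/4)/\Lambda$.*

**Proof.** The formula in (a) follows by differentiating the Gaussian density. The map $\Pi_K$ is 1-Lipschitz and is the gradient of the convex function $\frac12\|u\|^2-\frac12\operatorname{dist}(u,K)^2$. Averaging preserves both properties, which completes (a). By (a) and (3),
$$\operatorname{tr}J(u)=\tau^{-1}\mathbb E\langle Z,\Pi_K(u+\tau Z)\rangle\le\tau^{-1}\Lambda\,\mathbb E\|Z\|_*\le C_0^2p\Lambda^2\le D/2 .$$

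For (c), let $f=\Pi_K(u+\tau Z)$ and $\rho=u+\tau Z-f$. We have $\langle\rho,f'-f\rangle\le0$ for all $f'\in K$. Taking $f'=\pm\Lambda\psi$ with $\psi\in\Phi$ gives
$$\Lambda\|\rho\|_*\le\langle\rho,f\rangle=\langle u-f,f\rangle+\tau\langle Z,f\rangle\le\tfrac14\|u\|^2+\tau\Lambda\|Z\|_* .$$
Now use $u-S(u)=\mathbb E\rho$ and $\tau\Lambda\,\mathbb E\|Z\|_*\le1$. ∎

**Lemma 2.** *With $J=J(F_\xi)$, we have $\mathbb E'\|(I-J)\phi\|^2\le\varepsilon/36$.*

**Proof.** Fix the inputs and let $a(\xi)=\langle\phi,F_\xi-S(F_\xi)\rangle$. By Lemma 1(a),
$$a'(\xi)=\langle\phi,(I-J)\phi\rangle\ge\|(I-J)\phi\|^2 .$$
Integrating and applying Lemma 1(c),
$$\mathbb E_\xi\|(I-J)\phi\|^2\le\frac{a(\sigma)-a(-\sigma)}{2\sigma}\le\frac{2+(\|F_\sigma\|^2+\|F_{-\sigma}\|^2)/4}{2\sigma\Lambda}.$$
The expectation over the inputs is at most $5/(4\sigma\Lambda)=\varepsilon/36$. ∎

### A.2 Estimating the Jacobian

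Let $\Gamma$ be the largest eigenvalue of the operator $v\mapsto\frac1B\sum_t\langle Z_t,v\rangle Z_t$. The expected squared Frobenius distance of this operator from $I$ is $m(m+1)/B=1$, so $\mathbb E\Gamma\le2$. The variable $\Gamma$ is independent of the data. By Cauchy–Schwarz,
$$\frac1B\sum_t|\langle Z_t,v\rangle|\le\sqrt\Gamma\,\|v\| . \tag{4}$$

**Lemma 3.** *The error $\Delta=\|\widehat J-J\|_{\rm op}$ satisfies $\mathbb E'\Delta^2\le CMp^{3/2}\Lambda^4/\sqrt m$.*

**Proof.** Let $f'_t=\Pi_K(y+\tau Z_t)$ and $f_t^\circ=\Pi_K(F_\xi+\tau Z_t)$. The accuracy of the fit gives $\|f_t-f'_t\|^2\le1/m$. Projections are firmly nonexpansive, so
$$\|f'_t-f_t^\circ\|^2\le\langle\nu,f'_t-f_t^\circ\rangle\le2\Lambda\|\nu\|_* .$$
Hence $\|f_t-f_t^\circ\|^2\le\gamma^2:=2/m+4\Lambda\|\nu\|_*$.

Define $J^\circ$ like $\widehat J$, with $f_t^\circ$ in place of $f_t$. By (4), $\|\widehat J-J^\circ\|_{\rm op}\le\gamma\sqrt\Gamma/\tau$. Given the inputs and $\xi$, the operator $J^\circ$ is an average of $B$ independent terms with mean $J$. Since $\|f_t^\circ\|^2\le2\Lambda^2$ and $\mathbb E\|Z_t\|^2=m$, its mean squared Frobenius error is at most $2\Lambda^2m/(B\tau^2)$. Thus
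$$\mathbb E'\Delta^2\le4\tau^{-2}\big(\mathbb E\gamma^2+\Lambda^2/m\big),$$
and (3) finishes the proof. ∎

### A.3 Proof of Theorem 1

Let $\Pi$ project onto the span of $v_1,\dots,v_D$. The function $\widehat\phi=\widehat J\Pi\phi=\sum_j\langle\phi,v_j\rangle h_j$ is a linear alignment of $h$.

Let $H=(\widehat J+\widehat J^\top)/2$, so that $\|H-J\|_{\rm op}\le\Delta$. By Lemma 1(b) and Weyl's inequality, $H\preceq(\frac12+\Delta)I$ on the range of $I-\Pi$. Since $H$ commutes with $\Pi$,
$$(\tfrac12-\Delta)\|(I-\Pi)\phi\|\le\|(I-H)\phi\|\le\|(I-J)\phi\|+\Delta\|\phi\| .$$
Therefore $\|(I-\Pi)\phi\|\le2\|(I-J)\phi\|+4\Delta\|\phi\|$. From the decomposition
$$\phi-\widehat\phi=(I-J)\phi+J(I-\Pi)\phi+(J-\widehat J)\Pi\phi$$
we get $\|\phi-\widehat\phi\|\le3\|(I-J)\phi\|+5\Delta\|\phi\|$. By Lemma 2,
$$\mathbb E'\|\phi-\widehat\phi\|^2\le\varepsilon/2+100\,\mathbb E'\Delta^2 . \tag{5}$$

It remains to pass from the sample to the population. By (4), $\phi-\widehat\phi$ is a combination of members of $\Phi$ whose coefficients have $\ell_1$ norm at most $1+\Lambda\sqrt{2\Gamma}/\tau$. Hence
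$$\mathbb E_x(\phi-\widehat\phi)^2\le\|\phi-\widehat\phi\|^2+\kappa\,(2+4\Lambda^2\Gamma/\tau^2).$$
On the event $\kappa>1$, the zero alignment has error at most $1<\kappa$. Combining these bounds with (3), (5) and Lemma 3 gives
$$\mathbb E\,\mathcal A(h,\phi)\le\varepsilon/2+CM^2p^{3/2}\Lambda^4/\sqrt m\le\varepsilon .\qquad∎$$

### A.4 Quantization and Proof of Corollary 1

With probability at least $1-\varepsilon$ we have $\Gamma\le2/\varepsilon$. Then (4) bounds every coordinate of $h$ by $M\Lambda\sqrt{2/\varepsilon}/\tau$. The vector $(\langle\phi,v_j\rangle)_j$ has Euclidean norm at most $\sqrt2$, so rounding $h$ to multiples of $\sqrt{\varepsilon/D}$ changes $\widehat\phi$ by at most $\sqrt\varepsilon$. If $\Gamma>2/\varepsilon$, send zero. This uses $O(D\log(MD))$ bits and has error $O(\varepsilon)$.

For the corollary, take the optimal alignments. Clipping does not increase their error. For every $g\in\mathcal G$, the predictor (2) therefore has excess risk at most
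$$2\mathcal E(g\circ\boldsymbol\phi)+2\lambda^2\sum_{i,j}\mathcal A(h^i,\phi_{ij}).$$
Clipped linear functions of $h^i$ have pseudo-dimension at most $D$. They thus have $L^2(Q)$ covers of radius $t\le M$ and size $(CM/t)^{CD}$ (Haussler, 1995). Cover each of the $nk$ aligned features at radius $\min\{M,1/(\lambda nkm')\}$. Symmetrization and the maximal inequality for finite classes then bound the expected uniform deviation of the empirical risk by the last term of the corollary. Theorem 1 completes the proof. ∎

## B Proof of Theorem 2

We draw the base task at random, independently of $\xi$. A lower bound on the average then holds for some fixed base task. We condition on the learner's randomness throughout.

### B.1 Hiding a Feature

Let $\mathbf e_{jt}$, for $j\in[T]$ and $t\in[d]$, be orthonormal functions of $x^1$. Let $0<\alpha\le\sigma$. Draw the following independently and uniformly:
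$$j^*\in[T],\qquad u_{jt}\in\{\pm1\},\qquad a_{jt}\in[-2\alpha,2\alpha],\qquad\xi_j\in[-\alpha,\alpha]\quad(j\ne j^*).$$
Put $\xi_{j^*}=\xi$ and $f_{jt}=a_{jt}+\xi_ju_{jt}$. The relevant feature and the local regression function are
$$\phi=d^{-1/2}\sum_tu_{j^*t}\,\mathbf e_{j^*t},\qquad F=d^{-1/2}\sum_{j,t}f_{jt}\,\mathbf e_{jt}=F_0+\xi\phi .$$
In both uses below, the law of $(x^1,y)$ depends only on $F$, and hence so does the encoder.

Condition on $|\xi|\le\alpha$, which has probability $\alpha/\sigma$. The $T$ rows are now identically distributed and independent of $j^*$. Call $(j,t)$ *free* if $|f_{jt}|\le\alpha$, which has probability $\frac12$. Given all $f_{jt}$ and $\xi_j$, the index $j^*$ is uniform and the signs $u_{jt}$ are independent. The free signs are uniform, because both numbers $f_{jt}\pm\xi_j$ lie in $[-2\alpha,2\alpha]$.

Let $V$ be the space of square-integrable linear alignments of a width-$D$ encoder. Averaging over $j^*$ and the free signs gives
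$$\mathbb E\operatorname{dist}(\phi,V)^2\ge\frac1{Td}\,\mathbb E\sum_{(j,t)\text{ free}}\operatorname{dist}(\mathbf e_{jt},V)^2\ge\frac12-\frac D{Td}. \tag{6}$$
The last step uses that the squared projections of orthonormal vectors onto $V$ sum to at most $D$.

### B.2 The Three Parts

**Proof of (a).** Take $T=1$, $\alpha=\sigma$, and $x^1$ uniform on the shattered points. Let $\mathbf e_{1t}$ be $\sqrt d$ times the indicator of point $t$. Every $\phi$ above is then realized in $\Phi_1$. Set $y=F(x^1)$, so that $|y|\le3\sigma\le1$, and apply (6).

**Proof of (b).** Take $\alpha=32\varepsilon\sigma\le10^{-3}$, $T=\lfloor1/(144\alpha^2)\rfloor$ and $d=\lfloor p\rfloor$. Choose $c$ so that $D\le Td/10$. Let $x^1$ be uniform on $\{\pm1\}^{T\times d}$, with $\mathbf e_{jt}=x^1_{jt}$. Let $\Phi_1$ consist of the $T2^d\le e^p$ possible features $\phi$.

Owner 2 has the trivial class $\{0\}$ and holds $(\zeta,v)$. Here $\zeta=F_0(x^1)+N/4$, with $N$ standard normal and $v$ uniform on $[0,2\pi)$, independent of each other and of $x^1$. The label is
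$$y=\zeta+\xi\phi(x^1)+\cos(\phi(x^1)+v).$$
Since $\mathbb EF_0^2\le9\alpha^2T\le\frac1{16}$, we have $\mathbb Ey^2\le\frac14+\frac1{16}+\frac12\le1$. Given $x^1$, the label is $F(x^1)$ plus noise with a fixed law, as B.1 requires. Sending $\phi(x^1)$ gives zero risk. By (6), the expected alignment error is at least $0.4\,\alpha/\sigma\ge\varepsilon$.

Now let $\mu$ be a $D$-bit message, and again condition on $|\xi|\le\alpha$. Let $\mathrm{err}(\zeta)$ be the least mean squared error for predicting $e^{\mathrm i\phi}$ from $(\mu,\zeta)$. Averaging over $v$ shows that every fusion rule has excess risk at least $\frac12\mathrm{err}(\zeta)$.

Put $\tilde\zeta=F(x^1)+N/4$. The laws of $(x^1,\zeta)$ and $(x^1,\tilde\zeta)$ are within total variation distance $4\,\mathbb E|\xi\phi|/\sqrt{2\pi}\le2\alpha$. The optimal predictor's loss is at most 4, so
$$\mathrm{err}(\zeta)\ge\mathrm{err}(\tilde\zeta)-8\alpha .$$

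Let $E$ be conditional expectation given $\mu$, $\tilde\zeta$ and the non-free coordinates of $x^1$. This operator depends only on $F$. With $\theta=d^{-1/2}$,
$$e^{\mathrm i\phi}=\prod_t\big(\cos\theta+\mathrm i\,u_{j^*t}\,\mathbf e_{j^*t}\sin\theta\big).$$
Expand this product in the $\ell$ free signs of row $j^*$. The coefficient of the monomial $u_{j^*t}$ is $\sin\theta\cos^{\ell-1}\theta\cdot\mathbf e_{j^*t}$, times a unimodular function of the non-free coordinates. Also $\sin^2\theta\cos^{2d-2}\theta\ge0.7/(ed)\ge1/(4d)$. Parseval's identity in the free signs therefore gives
$$\mathbb E\,\mathrm{err}(\tilde\zeta)\ge\frac1{4Td}\,\mathbb E\sum_{(j,t)\text{ free}}\big(1-\|E\mathbf e_{jt}\|_{L^2}^2\big).$$

By Pinsker's inequality and the independence of the coordinates, with information in nats,
$$\sum_{(j,t)\text{ free}}\|E\mathbf e_{jt}\|_{L^2}^2\le2I(x^1;\mu,\tilde\zeta)\le2D\ln2+\ln(1+16\,\mathbb EF^2)\le2.1D .$$
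Here we used $\mathbb EF^2\le9\alpha^2T\le\frac1{16}$. Thus $\mathbb E\,\mathrm{err}(\zeta)\ge0.29/4-8\alpha\ge\frac1{16}$. Removing the conditioning, the expected excess risk is at least $\alpha/(32\sigma)=\varepsilon$.

**Proof of (c).** Let $x^1$ be uniform on $\{\pm1\}^T$ with $T=\lfloor e^p\rfloor$, and let $\Phi_1$ be its coordinates. Let $y=v\,x^1_{j^*}$, where owner 2 holds an independent uniform sign $v$. The law of $(x^1,y)$ does not depend on $j^*$. The squared projections of the coordinates onto a $D$-dimensional space sum to at most $D$. By Pinsker's inequality as above, their squared projections onto the functions of a $D$-bit message sum to at most $2D\ln2$. Average over $j^*$. ∎

## C Proof of Theorem 3

Put $\eta=\varepsilon^2/100$ and $w'=(\sqrt w+2\eta)^2\le w+3\eta(1+w)$.

For a list $L$ of members of $\Phi$, let $h_L$ be the concatenation of their one-hot codes. Let $\Pi_L$ be the projection in $\mathbb R^m$ onto the span of the coordinates of $h_L$. Write $L\phi$ for $L$ extended by $\phi$. Define the *gain* and the *novelty* of $\phi$ by
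$$G(\phi|L)=\|(\Pi_{L\phi}-\Pi_L)y\|^2,\qquad N(\phi|L)=\sum_{c\in[q]}\|(I-\Pi_L)\mathbf 1_{\phi=c}\|^2\le1 .$$
Let $P_{\phi|L}$ be the minimum-norm least squares matrix that regresses the one-hot code of $\phi$ on $h_L$. The *rank* $R_{\phi|L}(x)$ is the number of coordinates of $P_{\phi|L}h_L(x)$ that are at least as large as coordinate $\phi(x)$.

### C.1 Three Uniform Estimates

**Lemma 4.** *With probability at least $1-\delta$, for all lists $L$ of length at most $T$ and all $\phi\in\Phi$:*

*(a) $G(\phi^*|L)\ge\sigma^2(N(\phi^*|L)-4\eta)$;*

*(b) $\|(\Pi_{L\phi^*}-\Pi_{\phi^*})y\|^2\le\sigma^2w'$;*

*(c) $\mathbb E_x[1-1/R_{\phi|L}]\le N(\phi|L)+\eta$.*

**Proof.** We use the following form of Talagrand's (1996) inequality. If $f\ge0$ is a convex $\lambda$-Lipschitz function of independent variables in $[-2,2]$ and $u\ge1$, then $|f-(\mathbb Ef^2)^{1/2}|\le C\lambda\sqrt u$ except with probability $e^{-u}$.

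There are at most $e^{4pT}$ lists of length at most $T+1$. Take $u=4pT+\ln(5/\delta)$. Under the hypotheses, each of the five events below fails with probability at most $\delta/5$.

Let $F=\mathbb E[y\mid x^i]=F_0+\sigma s(z)$ and $\nu=y-F$. Given the inputs and $s$, the norm $\|\Pi_L\nu\|$ is convex and $m^{-1/2}$-Lipschitz in the coordinates of $\nu$. Its mean square is at most $(T+1)q/m$. So the first event is
$$\|\Pi_L\nu\|\le\sigma\eta\quad\text{for all lists of length at most }T+1. \tag{7}$$
The second event, given by Chernoff's bound, is that every value of $z$ has empirical frequency at most $2/r$.

For (a), fix such inputs and let $Q=\Pi_{L\phi^*}-\Pi_L$. Then $Q\mathbf 1_{z=c}=(I-\Pi_L)\mathbf 1_{z=c}$, so
$$\mathbb E_s\|QF\|^2=\|QF_0\|^2+\sigma^2N(\phi^*|L).$$
The map $s\mapsto\|QF\|$ is convex and $\sigma\sqrt{2/r}$-Lipschitz. This gives the third event: $\|QF\|\ge\sigma(\sqrt{N(\phi^*|L)}-\eta)$ for all $L$. By (7), $\sqrt{G(\phi^*|L)}\ge\sigma(\sqrt{N(\phi^*|L)}-2\eta)$. This implies (a), because $N\le1$.

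For (b), let $F_1=F-\mathbb E[y\mid z]$. Then $|F_1|\le2$ and $\mathbb EF_1^2=W$. Bernstein's inequality gives the fourth event,
$$\|F_1\|\le\sqrt W+\sqrt{2\ln(5/\delta)/m}\le\sigma(\sqrt w+\eta).$$
The projection in (b) annihilates functions of $z$, so (7) yields (b).

For (c), let $\operatorname{clip}$ truncate to $[-1,1]$. Consider the losses $(\omega_{\phi(x)}-\operatorname{clip}(a\cdot h_L(x)))^2$, where $\omega\in\{\pm1\}^q$ and $a$ is arbitrary. For fixed $(\omega,\phi,L)$, the clipped functions have pseudo-dimension at most $Tq$. Haussler's and Dudley's bounds, McDiarmid's inequality and a union bound give the fifth event: all population and empirical losses differ by at most $C\sqrt{(Tq+u)/m}\le\eta$.

Take $a=P_{\phi|L}^\top\omega$. The empirical loss is at most $\|(I-\Pi_L)\omega_\phi\|^2$, whose average over uniform $\omega$ is $N(\phi|L)$. It remains to show that, if coordinate $c$ of $v\in\mathbb R^q$ has rank $R$, then
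$$\mathbb E_\omega(\omega_c-\operatorname{clip}(\omega\cdot v))^2\ge1-1/R .$$
Let $\beta_j=\mathbb E_\omega[\omega_j\operatorname{clip}(\omega\cdot v)]$. By Bessel's inequality, the left side is at least $(1-\beta_c)^2+\sum_{j\ne c}\beta_j^2$. Swapping $\omega_j$ and $\omega_c$ shows that $v_j\ge v_c$ implies $\beta_j\ge\beta_c$. If $\beta_c<0$, the sum exceeds 1. Otherwise it is at least $(1-\beta_c)^2+(R-1)\beta_c^2\ge1-1/R$. ∎

### C.2 The Learner

Call $\phi$ *admissible* if Lemma 4(a) holds with $\phi$ in place of $\phi^*$ for all lists of length at most $T$. The owner can check this from its own sample.

Call a list $L=(\phi_0,\dots,\phi_\ell)$ of length at most $T$ *closed* if $N(\phi|L)\le\varepsilon$ for every admissible $\phi$. Its *cost* is $\sum_{t=1}^\ell N(\phi_t|\phi_0\cdots\phi_{t-1})$. The learner outputs $h_L$ for a closed list of least cost, choosing a shortest one in case of ties.

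Assume the conclusions of Lemma 4. To see that a cheap closed list exists, start from $\phi^*$ and repeatedly append an admissible code of novelty greater than $\varepsilon$. The gains telescope, and by Lemma 4(b) they total at most $\sigma^2w'$. After $\ell\le T-1$ steps, admissibility gives
$$\ell\varepsilon\le\text{cost}\le w'+4\eta\ell . \tag{8}$$
Hence $\ell\le1.03(1+w)/\varepsilon<T-1$. The process therefore stops at a closed list of cost at most $w'+4\eta T$.

**Proof of (a).** The code $\phi^*$ is admissible, so the output list satisfies $N(\phi^*|L)\le\varepsilon$. By Lemma 4(c), $\Pr(R_{\phi^*|L}\ge2)\le2(\varepsilon+\eta)\le3\varepsilon$.

**Proof of (b).** For the output list, put $R_t=R_{\phi_t|\phi_0\cdots\phi_{t-1}}$. By Lemma 4(c),
$$\sum_{t\ge1}\mathbb E[1-1/R_t]\le w'+5\eta T\le w+\varepsilon(1+w).$$
Send $\phi_0(x)$ in $b$ bits. For each $t$ with $R_t\ge2$, send a flag, the index $t$, and the position of $\phi_t(x)$ in the sorted scores. Encode the position by its bit length followed by its remaining digits. End with a stop flag. The server can decode the symbols in order, because the regression matrices are determined by the uploaded training representations.

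With $k_0=2+\lceil\log T\rceil+\lceil\log(b+1)\rceil$, the record for $t$ has length at most
$$k_0-1+\log R_t\le k_0+(1-1/R_t)\,b\le(1-1/R_t)(b+2k_0).$$
The expected total is at most $(1+\varepsilon)(1+w)(b+2k_0)$.

**The case $w=0$.** Here (8) forces $\ell=0$, so the output is a single code. By (a), some map $[q]\to[q]$ decodes $z$ with error at most $3\varepsilon$. If $z$ is uniform, this map misses at most $3\varepsilon q$ symbols. Hence at most $3\varepsilon q$ symbols have several preimages. Any permutation that agrees with the map on the unique preimages has error at most $6\varepsilon$. ∎

## D Proof of Theorem 4

Let $x^1=(z_0,\dots,z_w)$ have independent uniform entries in $\mathbb F_2^b$, and let $\Phi$ consist of these $w+1$ entries. Draw a uniform index $j^*$ and independent uniform sign tables $s_0,\dots,s_w$. The relevant code is $z=z_{j^*}$ and the perturbation is $s_{j^*}$. The other tables belong to the base task.

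Owner 2 holds $a=\sum_{j\ne j^*}s_j(z_j)$, an independent uniform $u\in\mathbb F_2^b$, and an independent uniform sign $v$. The label $y\in\{\pm1\}$ has conditional mean
$$\sigma a+\sigma s_{j^*}(z)+\tfrac12v(-1)^{u\cdot z}.$$
Then $\mathbb E[y\mid x^1]=\sigma\sum_js_j(z_j)$, so $W\le w\sigma^2$. Given the tables, the law of $(x^1,y)$ does not depend on $j^*$, and neither does the message $\mu$.

Fix the tables and the learner's randomness. For $j^*=j$, let $\mathcal E_j$ be the least excess risk of a fusion rule, and let $\pi_j$ be the least probability of error in guessing $z_j$ from $(\mu,a)$. Averaging over $v$ removes the cross term, and Parseval's identity in $u$ gives
$$\mathcal E_j\ge\tfrac14\,\mathbb E\Big[1-\sum_c\Pr(z_j=c\mid\mu,a)^2\Big]\ge\tfrac14\pi_j .$$
Since $a$ takes at most $w+1$ values, Fano's inequality gives $H(z_j\mid\mu)\le\log(2w+2)+4b\,\mathcal E_j$ in bits. The $z_j$ are independent, so
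$$\mathbb E[\text{length}]\ge H(\mu)\ge\sum_{j=0}^wI(z_j;\mu)\ge\sum_{j=0}^w\big[(1-4\mathcal E_j)\,b-\log(2w+2)\big].$$
This inequality is linear in the length and the risk. After averaging over the tables and the learner's randomness, it therefore holds, in the form stated in the theorem, for some fixed base task. ∎
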